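# What Will Blend? Characterising Value Function Composition under Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that composes its skills can solve far more tasks than it has learned, but the known optimal rules break down when actions have random outcomes. We determine which Bellman backups allow composition under arbitrary dynamics. With $k$ goals, a library of $k^{O(\log 1/\varepsilon)}$ solved tasks determines the values of all $2^k$ goal sets to within $\varepsilon$, in every environment and at every horizon, if and only if the backup is a non-expansion for small *complex* perturbations. Entropy regularisation has this property. We find its asymptotically exact exponent, and show that no equally sensitive backup has a smaller one. Standard reinforcement learning, sparsemax and Gaussian-perturbed maximisation all require exponentially large libraries.

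## 1 Introduction

Composition promises that the number of tasks an agent can solve will grow much faster than the number it has practised. An environment with $k$ goals contains $2^k$ tasks of the form "reach any goal in this set". A long-lived agent should be able to learn a small library of these and derive the rest.

Todorov (2009) showed that this is possible in linearly solvable control, where the agent reshapes the transition probabilities directly. Van Niekerk et al. (2018) brought the result to reinforcement learning (RL) with deterministic dynamics. There, entropy-regularised $Q$-functions compose by a log-sum-exp, and standard $Q$-functions by a maximum. They also observed a trade-off between temperature and the ability to interpolate between tasks. Nangue Tasse et al. (2020) extended the deterministic theory to all Boolean combinations.

Much less is known under stochastic dynamics. Existing rules come with error bounds that need not be small (Haarnoja et al., 2018; Nangue Tasse et al., 2022; Adamczyk et al., 2023), or require a learned correction (Hunt et al., 2019). A library as large as the state space generically identifies the dynamics (Letcher et al., 2026). On the negative side, Terrés-Caballero and van Hoof (2026) construct environments in which every goal set has its own optimal action. They conclude that maxima and convex combinations over a small library cannot be optimal.

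We show that the answer depends on the agent's Bellman backup, and we characterise the dependence. Polynomial libraries give geometrically decreasing error exactly when the backup's usual non-expansion property survives in the complex domain. In that case a single inclusion–exclusion formula works in every environment. Its error does not depend on the number of goals, the number of states or the horizon. For entropy regularisation we also determine the trade-off between temperature and library size, and prove that the composed policy is near-optimal. Our lower bounds apply to every composition rule, linear or not.

Several of our tools have earlier sources. Approximate inclusion–exclusion is due to Linial and Nisan (1990), and our extrapolation of Taylor coefficients follows Barvinok (2016). Kramkov and Pulido (2016) give local analytic expansions for a continuous-time relative of the soft Bellman equation. One step of our lower bound adapts the pattern matrix method of Sherstov (2011).

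## 2 Background

Fix a finite action set $\mathcal A$ with at least two elements, and write $\|\cdot\|$ for the maximum norm. A *backup* is a monotone map $\phi:\mathbb R^{\mathcal A}\to\mathbb R$ with $\phi(0)=0$ and $\phi(q+t\mathbf 1)=\phi(q)+t$. Every backup is a non-expansion:

$$|\phi(q+z)-\phi(q)|\le\|z\|. \tag{1}$$

This property underlies the generalised Markov decision processes of Littman and Szepesvári (1996). An agent is described by a nonempty family $\Phi$ of backups.

An *environment* with $k$ goals consists of:

1. a standard Borel state space containing absorbing goals $g_1,\dots,g_k$ and an absorbing failure state;
2. a transition kernel $\rho$;
3. a bounded measurable running reward $c(s,a)$;
4. a measurable choice of a backup $\phi_s\in\Phi$ at each non-absorbing state.

A *task* is a vector $r\in\mathbb R^k$ of goal rewards. Value iteration starts from $V_r^0(g_j)=r_j$, with $V_r^0=0$ elsewhere. It leaves absorbing states unchanged, and otherwise sets

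$$Q_r^n(s,a)=c(s,a)+\int V_r^n\,d\rho_{(s,a)},\qquad V_r^{n+1}(s)=\phi_s\big(Q_r^n(s,\cdot)\big). \tag{2}$$

We assume only that these iterates have finite pointwise limits $Q_r$ and $V_r$. This is automatic for episodes of bounded length, and for discounting viewed as random failure. All our lower bounds use finite acyclic environments.

Fix $R>0$. The *goal set* $G\subseteq[k]$ is the task $R\mathbf 1_G$, and we write $Q_G$ for its $Q$-function. Every –OR–, –AND– or –NOT– combination of goal sets is again a goal set.

### 2.1 Regularised RL

A convex regulariser $\Omega$ on the simplex, normalised to have minimum zero, defines the backup $\phi(q)=\max_\pi\{\langle\pi,q\rangle-\Omega(\pi)\}$. Where $\phi$ is differentiable, the optimal policy is $\nabla\phi(q)$ (Geist et al., 2019).

Standard RL has $\phi=\max$. Entropy-regularised RL at temperature $\tau$ uses the family $\Phi_\tau$ of backups

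$$\phi(q)=\tau\log\sum_a\bar\pi_a e^{q_a/\tau},$$

where the reference policy $\bar\pi$ has full support.

### 2.2 Libraries

A *library* is a finite set of tasks, chosen before the environment is seen. A *composition rule* receives the complete $Q$-function of every library task and returns an estimate of $Q_G$. It may be any function of these data, and it may know everything about the environment except $\rho$.

Let $\operatorname{err}(k,N)$ be the infimum, over rules and libraries of at most $N$ tasks, of the worst error over environments, goal sets, states and actions.

**Definition 1.** The family $\Phi$ *blends* if there are constants $C$, $\theta\in(0,1)$ and $C_0,C_1,\dots$ such that
$$\operatorname{err}(k,C_dk^d)\le C\theta^d\qquad\text{for all }d\ge0,\ k\ge1.$$

In other words, each accuracy $\varepsilon$ is attained by a library of size polynomial in $k$, with exponent $O(\log 1/\varepsilon)$.

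## 3 Complex Value Iteration

In this section we run value iteration with complex rewards. Write $\mathbb D$ for the open unit disc, and $\mathbb T_b=\{z:\|\operatorname{Im}z\|<b\}$ for the tube of radius $b$ in any dimension.

**Definition 2.** The family $\Phi$ is a *complex non-expansion* of radius $b>0$ if every $\phi\in\Phi$ extends holomorphically to $\mathbb T_b$, and (1) holds for all real $q$ and all complex $z$ with $\|z\|<b$.

For example, $\Phi_\tau$ is a complex non-expansion of radius $\tau$. On $\mathbb T_\tau$ the sum inside the logarithm has positive real part, so $\phi$ is holomorphic there. With $\pi=\nabla\phi(q)$ we have
$$\phi(q+z)-\phi(q)=\tau\log\sum_a\pi_ae^{z_a/\tau}.$$
For $0<t<1$, the exponential maps $\{|w|\le t\}$ injectively onto a convex set, because the curvature of the image boundary has the sign of $\operatorname{Re}(1+w)$. Taking $t=\|z\|/\tau$ gives (1).

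**Lemma 1.** *If $\Phi$ is a complex non-expansion of radius $b$, then each map $r\mapsto Q_r^n(s,a)$ extends holomorphically to $\mathbb T_b$. For real $r$ and $\|z\|<b$,*
$$|Q^n_{r+z}(s,a)-Q^n_r(s,a)|\le\|z\|.$$
*The same holds for $V^n$.*

*Proof.* The claim holds for $V^0$. Suppose it holds for $V^n$. Then $V_z^n(s)$ is bounded in $s$, locally uniformly in $z$. The integral in (2) is therefore holomorphic and satisfies the same inequality. Taking $z$ purely imaginary shows that $Q^n(s,\cdot)$ maps the tube into the tube. We may thus apply $\phi_s$, and Definition 2 gives the claim for $V^{n+1}$. ∎

The radius does not shrink as $n$ grows, which is why our bounds are independent of the horizon. The next two lemmas turn this regularity into a composition rule. Let $D_\delta=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta\}$.

**Lemma 2.** *For every $\delta>0$ there are $\theta\in(0,1)$ and real weights $w_{d,j}$, with $w_{d,0}=1$, that have the following property. If $g$ is holomorphic on $D_\delta$, has Taylor coefficients $g_j$ at $0$, and satisfies $|g-g(0)|\le M$, then*
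$$\Big|g(1)-\sum_{j\le d}w_{d,j}g_j\Big|\le\frac{M\theta^{d+1}}{1-\theta}.$$

*Proof.* Let $\chi:\mathbb D\to D_\delta$ be the Riemann map with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry it has real coefficients, and $\theta=\chi^{-1}(1)$ lies in $(0,1)$. Let $w_{d,j}$ be the degree-$d$ Taylor polynomial of $\chi^j$, evaluated at $\theta$. The sum in the statement is then the degree-$d$ Taylor polynomial of $g\circ\chi$, evaluated at $\theta$. By Cauchy's estimate, each omitted coefficient has modulus at most $M$. ∎

We will use *Bernstein's inequality* repeatedly. The $\gamma$-ellipse of a real interval has its foci at the endpoints, and its semi-axes sum to $\gamma$ times the half-length. A polynomial of degree $n$ that is bounded by $1$ on the interval is bounded by $\gamma^n$ on this ellipse.

Suppose that, for every $n\ge 0$, a function is within $C\theta^n$ of a degree-$n$ polynomial $p_n$ on the interval. On the $\theta^{-1/2}$-ellipse we then have

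$$\sum_{n\ge0}|p_{n+1}-p_n|\le\sum_{n\ge0}2C\theta^{(n-1)/2}<\infty. \tag{3}$$

So the function extends holomorphically to that ellipse, and (3) bounds its distance from the constant $p_0$.

For a function $F$ of the task, define the *interaction* of a set of goals $S$ by
$$\Delta_SF=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(R\mathbf 1_T).$$
Let $U$ be the set of $z\in\mathbb C^k$ at distance less than $b$ from $[0,R]^k$.

**Lemma 3.** *There are $C$, $\theta\in(0,1)$ and real weights $w_{d,j}$ with $w_{d,0}=1$, all depending only on $R/b$, such that the following holds for every $k$. If $F$ is holomorphic on $U$ and $|F-F(0)|\le M$, then for every $G\subseteq[k]$,*
$$\Big|F(R\mathbf 1_G)-\sum_{S\subseteq G,\ |S|\le d}w_{d,|S|}\,\Delta_SF\Big|\le CM\theta^d.$$

*Proof.* Let $F=\sum_jP_j$ be the expansion at $0$ into homogeneous polynomials. For $r\in[0,R]^k$, the function $t\mapsto F(tr)$ is holomorphic on $D_{b/R}$ and has Taylor coefficients $P_j(r)$. By Lemma 2, $F$ is within $C'M\theta_1^n$ of a degree-$n$ polynomial $p_n$ on the cube. Here $C'$ and $\theta_1<1$ depend only on $R/b$.

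Let $T_x$ contain each element of $G$ independently with probability $x$. Möbius inversion gives
$$g(x):=\mathbb E\,F(R\mathbf 1_{T_x})=\sum_{S\subseteq G}x^{|S|}\Delta_SF.$$
The function $\mathbb E\,p_n(R\mathbf 1_{T_x})$ is a polynomial of degree at most $n$ in $x$. It is within $C'M\theta_1^n$ of $g$ on $[0,1]$. By (3), $|g-g(0)|\le C''M$ on some $D_\delta$, where $C''$ and $\delta$ depend only on $R/b$. Since $g(1)=F(R\mathbf 1_G)$, a second application of Lemma 2 completes the proof. ∎

## 4 Compositionality

Definition 1 concerns arbitrary rules in environments of any size, while Definition 2 concerns a single step of value iteration. Our main result is that they are equivalent.

**Theorem 1 (Characterisation of Blending).** *For any family of backups $\Phi$, the following are equivalent:*

*(i) $\Phi$ blends;*

*(ii) $\Phi$ is a complex non-expansion;*

*(iii) there are $C$, $\theta\in(0,1)$ and real weights $w_{d,j}$ such that*

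$$\widehat Q_G(s,a)=\sum_{S\subseteq G,\ |S|\le d}w_{d,|S|}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,Q_T(s,a) \tag{4}$$

*is within $C\theta^d$ of $Q_G(s,a)$, for all $d$, $k$, environments, goal sets, states and actions.*

Rule (4) uses only tasks with at most $d$ goals, and reads their values only at the current state and action.

*Proof of (ii)⇒(iii)⇒(i).* By Lemma 1, we may apply Lemma 3 to $F(z)=Q_z^n(s,a)$ with $M=R+b$. Letting $n\to\infty$ gives (iii). The library in (4) has at most $(k+1)^d$ tasks, which gives (i). ∎

For the converse, let $\mathcal V_m$ be the set of functions $r\mapsto V_r(s)$ arising from finite acyclic environments with $m$ goals, and let $\mathcal V=\bigcup_m\mathcal V_m$. This class contains the coordinate functions, the constants and every $\phi\in\Phi$.

A state whose actions all have the same effect is a chance node, so $\mathcal V$ is closed under convex combinations and the addition of constants. Redirecting the goals of one environment to states of others shows that $\mathcal V$ is closed under substitution.

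The next lemma is the duality between linear and nonlinear recovery on convex classes (compare Sukharev, 1986).

**Lemma 4.** *Let $(f_\omega)$ be a finite family in $\mathcal V_k$. Given a library $r^1,\dots,r^N$, let $W$ be the span of $\mathbf 1$ and the vectors $(f_\omega(r^i))_\omega$. The worst-case error of any rule on $G$ is at least the maximum-norm distance from $(f_\omega(R\mathbf 1_G))_\omega$ to $W$.*

*Proof.* Call this distance $\delta$, and suppose $\delta>0$. By duality there is $\nu\perp W$ with $\sum|\nu_\omega|=1$ and $\sum\nu_\omega f_\omega(R\mathbf 1_G)=\delta$. Since $\nu\perp\mathbf 1$, both $2\nu^+$ and $2\nu^-$ are probability vectors.

Place the environments for the $f_\omega$ side by side, with shared goals. Add a chance node that enters them according to either $2\nu^+$ or $2\nu^-$. The two resulting environments have identical library $Q$-functions at every state. Their values for $G$ at the new node differ by $2\delta$. ∎

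Let $E_d(f)$ be the uniform distance on $[0,R]^m$ from $f$ to the polynomials of total degree at most $d$. We now show that small libraries force every value function to be close to such a polynomial.

**Lemma 5.** *If $N_k=o(k^{d+1})$, then $\liminf_k\operatorname{err}(k,N_k)\ge E_d(f)$ for every $f\in\mathcal V$.*

*Proof.* Let $f\in\mathcal V_m$. We first prove the bound for the corresponding distance $E$ on the vertices $\{0,R\}^m$, which we identify with $\{-1,1\}^m$. Assume $E>0$. Duality gives a function
$$\psi(y)=\sum_{|S|>d}\psi_S\prod_{j\in S}y_j$$
with $\mathbb E|\psi|=1$ and $\mathbb E[\psi f]=E$ under the uniform distribution. In particular, $|\psi_S|\le1$.

Put $\ell=\lfloor k/2m\rfloor$, and label $2m\ell$ of the goals by triples $(j,i,u)\in[m]\times[\ell]\times\{-1,1\}$. For $\omega=(i_j,u_j)_{j\le m}$, let $f_\omega$ be $f$ applied to the goals $(j,i_j,u_j)$. For $x\in\{-1,1\}^{m\times\ell}$, let $G_x$ consist of all the goals $(j,i,x_{ji})$. Then
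$$f_\omega(R\mathbf 1_{G_x})=f(y),\qquad\text{where }y_j=u_jx_{ji_j}.$$
Set $h_x(\omega)=\psi(y)$. When $\omega$ is uniform, so is $y$. Hence $h_x$ has mean $0$, mean modulus $1$, and correlation $E$ with $f_\omega(R\mathbf 1_{G_x})$.

Let $v$ be a unit vector in $L^2(\omega)$. Write $i_S=(i_j)_{j\in S}$ and $v_S(i_S)=\mathbb E[v\prod_{j\in S}u_j\mid i_S]$. Then
$$\langle h_x,v\rangle=\sum_{|S|>d}\psi_S\,\ell^{-|S|}\sum_{i_S}v_S(i_S)\prod_{j\in S}x_{ji_j}.$$
The monomials in $x$ are distinct. Also $\sum_S\mathbb E v_S^2\le1$, by Jensen's inequality and Parseval's identity in $u$. For uniform $x$ it follows that
$$\mathbb E_x\langle h_x,v\rangle^2=\sum_{|S|>d}\psi_S^2\,\ell^{-|S|}\,\mathbb E v_S^2\le\ell^{-d-1}.$$

Fix a library, and let $\Pi$ be the orthogonal projection onto the space $W$ of Lemma 4. Summing over an orthonormal basis of $W$, we find an $x$ with
$$\|\Pi h_x\|_{L^2}\le\gamma:=\sqrt{(N_k+1)/\ell^{d+1}}.$$
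The function $h=h_x-\Pi h_x$ is orthogonal to $W$, and $\mathbb E|h|\le1+\gamma$. Since $\Pi h_x$ has mean zero and $f$ varies by at most $R$ on the cube, $\mathbb E[h\,f_\omega(R\mathbf 1_{G_x})]\ge E-\gamma R$. The distance in Lemma 4 is therefore at least $(E-\gamma R)/(1+\gamma)$, which tends to $E$.

To pass to the whole cube, replace each argument of $f$ by the average of $n$ new coordinates. The result lies in $\mathcal V_{mn}$, so the vertex bound applies to it. Averaging an approximant over the permutations within each block gives a polynomial of total degree at most $d$ in the block averages (Minsky and Papert, 1969). Thus $f$ is within $\liminf_k\operatorname{err}(k,N_k)$ of such a polynomial on the grid $(R/n)\{0,\dots,n\}^m$.

Let $n$ run through the factorials, so that the grids are nested. The polynomials are bounded on a fixed grid with more than $d$ points per side, so a subsequence converges. By continuity, its limit satisfies the bound on the whole cube. ∎

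*Proof of (i)⇒(ii).* By Lemma 5, $E_d(f)\le C\theta^d$ for all $d$ and all $f\in\mathcal V$. We proceed in three steps.

*Step 1: all of $\mathcal V$ extends to one tube.* Let $o$ be the centre of the cube, and let $b_0\le R/4$. If $x,y$ are real and $\|x+iy\|<b_0$, then $o+x+ty$ lies in the cube for real $|t|\le R/(4b_0)$. Choose $b_0$ so small that $t=i$ lies in the $\theta^{-1/2}$-ellipse of this interval.

By (3), the approximants of $f$ then converge uniformly on $\{\|z-o\|<b_0\}$. Their limit is a holomorphic extension of $f$ with $|f-f(o)|\le M$. Neither $b_0$ nor $M$ depends on $f$ or on its number of arguments.

Since $\mathcal V$ is closed under translation of the arguments, the same holds about every real point. The local extensions agree on their overlaps, because these are convex and contain open sets of real points. Every $f\in\mathcal V$ therefore extends to $\mathbb T_{b_0}$. With $K=\max(1,M/b_0)$, the Schwarz lemma gives
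$$|f(r+z)-f(r)|\le K\|z\|\qquad\text{for real }r\text{ and }\|z\|<b_0.$$
It remains to replace $K$ by $1$ on a smaller radius.

*Step 2: there is an invariant domain.* Define
$$B=\{f(z)-f(0):\ f\in\mathcal V,\ \|z\|<b_0/K\}\subset\mathbb C.$$
This set contains a disc about $0$ and lies in $\{|w|<b_0\}$. It is open by the open mapping theorem. It is convex, because we can take convex combinations of functions of disjoint sets of goals.

Fix $\phi\in\Phi$, a real $q$, and $z\in B^{\mathcal A}$. For each action choose $f_a\in\mathcal V$ and $\|\zeta_a\|<b_0/K$ with $f_a(0)=q_a$ and $f_a(\zeta_a)=q_a+z_a$. Give the $f_a$ disjoint sets of goals, and let $f=\phi((f_a)_a)\in\mathcal V$. On the polydisc of radius $b_0/K$, the inner functions take values in $\mathbb T_{b_0}$, so this identity continues to hold there. Evaluating it at $(\zeta_a)_a$ shows that

$$\phi(q+z)-\phi(q)\in B\qquad\text{for all }z\in B^{\mathcal A}. \tag{5}$$

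*Step 3: small round discs are invariant.* Let $\chi:B\to\mathbb D$ be a Riemann map with $\chi(0)=0$. By (5),
$$H(w)=\chi\Big(\phi\big(q+(\chi^{-1}(w_a))_a\big)-\phi(q)\Big)$$
is a holomorphic map from $\mathbb D^{\mathcal A}$ to $\mathbb D$. The identity $\phi(q+t\mathbf 1)=\phi(q)+t$ extends to complex $t$, so $H(w,\dots,w)=w$.

Any closed disc $D\subset\mathbb D$ is carried to a disc centred at $0$ by an automorphism of $\mathbb D$. After conjugation by this automorphism, $H$ sends $0$ to $0$. The Schwarz lemma then shows that $H(D^{\mathcal A})\subseteq D$. Intersections of such discs are invariant in the same sense.

Now let $B_t=\chi(\{|z|\le t\})$. Its boundary has curvature
$$\frac{\operatorname{Re}\big(1+z\chi''(z)/\chi'(z)\big)}{t\,|\chi'(z)|},$$
which tends uniformly to infinity as $t\to0$. Choose $b<b_0/K$, depending only on $B$, such that for $t<b$ this curvature is at least $4$ and $B_t\subseteq\{|w|\le1/4\}$.

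Blaschke's rolling theorem states that a convex region with boundary curvature at least $4$ lies inside every disc of radius $1/4$ that is tangent to its boundary from the same side. Hence $B_t$ is an intersection of such discs, and each of them lies in $\{|w|\le3/4\}$. It follows that $H(B_t^{\mathcal A})\subseteq B_t$. Taking $t=\|z\|$ gives (1) for all complex $z$ with $\|z\|<b$. ∎

Condition (ii) does not mention $R$. A family that blends at one reward scale therefore blends at every scale.

## 5 Choosing a Regulariser

We now apply the characterisation to particular backups, beginning with sharp bounds for entropy regularisation. Define
$$\sigma=\tanh\frac{R}{4\tau},\qquad \varepsilon_d=2\tau\operatorname{artanh}\big(\sigma^{d+1}\big).$$

### 5.1 Weighted Tasks

Allowing intermediate rewards in the library gives an explicit error bound. It also lets us solve tasks whose goals have unequal importance.

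**Theorem 2.** *Let $\Phi=\Phi_\tau$, and fix $d\ge0$ and $\eta>0$. There is a library of $O(k^d)$ tasks in $[0,R]^k$, each rewarding at most $d$ goals, with the following property. For every $r\in[0,R]^k$, a fixed affine function of the library values at $(s,a)$ is within $\varepsilon_d+\eta$ of $Q_r(s,a)$ in every environment.*

When $R=\tau=1$, for instance, $d=1,2,3$ give errors below $0.121$, $0.030$ and $0.008$.

*Proof.* It suffices to prove the bound for each iterate of (2) at $(s,a)$. Call this iterate $F$, and let $F=\sum_jP_j$ be its homogeneous expansion. We first estimate $F(r)$ from $P_0(r),\dots,P_d(r)$, and then recover these numbers from a library.

Run value iteration on the task $tr$, with $|\operatorname{Im}t|<\pi\tau/R$, after subtracting $tR/2$ from every value. Initially all imaginary parts have modulus at most $|\operatorname{Im}t|R/2<\pi\tau/2$. Integration preserves this bound. So does the soft backup, since a sector of angle less than $\pi$ is convex. Hence $F(tr)-tR/2$ is holomorphic on this strip, with imaginary part bounded by $\pi\tau/2$.

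Substitute $t=(4\tau/R)\operatorname{artanh}u$, which maps $\mathbb D$ onto the strip and $\sigma$ to $1$. We obtain a function $g(u)=\sum_jg_ju^j$ with real coefficients and $g(\sigma)=F(r)-R/2$. The numbers $g_0,\dots,g_d$ are fixed affine functions of $P_0(r),\dots,P_d(r)$. The boundary values $v(x)=\operatorname{Im}g(e^{ix})$ satisfy $|v|\le\pi\tau/2$, and
$$g_j=\frac1\pi\int_{-\pi}^{\pi}v(x)\sin jx\,dx\qquad(j\ge1).$$

We use a classical summation kernel (Akhiezer, 1956). Put $n=d+1$ and $\gamma_j=(\sigma^j-\sigma^{2n-j})/(1-\sigma^{2n})$. Then
$$g(\sigma)-\sum_{j\le d}\gamma_jg_j=\frac1\pi\int_{-\pi}^{\pi}vK,\qquad K(x)=\sum_{j\ge1}\kappa_j\sin jx,$$
where
$$\kappa_j=\frac{\sigma^{2n}(\sigma^{-j}-\sigma^j)}{1-\sigma^{2n}}\ \ (0\le j\le n),\qquad\kappa_j=\sigma^j\ \ (j\ge n).$$
For every $j\ge1$ other than $n$, we have $(1+\sigma^2)\kappa_j=\sigma(\kappa_{j-1}+\kappa_{j+1})$. So $(1-2\sigma\cos x+\sigma^2)K(x)$ is a constant multiple of $\sin nx$. The Fourier series of the square wave now gives
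$$\int_{-\pi}^{\pi}|K|=\Big|\int_{-\pi}^{\pi}K(x)\operatorname{sgn}(\sin nx)\,dx\Big|=4\sum_{i\text{ odd}}\frac{\sigma^{in}}{i}=4\operatorname{artanh}\sigma^n.$$
The error is therefore at most $\varepsilon_d$.

To recover the $P_j(r)$, take a small $h>0$ and let $y=lhr$ with $l\in\{0,\dots,d\}$. Write $y_T$ for $y$ with its coordinates outside $T$ set to zero, and define
$$I(y)=\sum_{|S|\le d}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}F(y_T).$$
Lemma 1 and Cauchy's estimate give $|P_j(z)|\le\tau(\|z\|/\tau)^j$ for $j\ge1$. Let $T_x$ contain each goal independently with probability $x$. The polynomial $x\mapsto\mathbb E P_j(y_{T_x})$ has degree at most $j$, and is bounded by $\tau(\|y\|/\tau)^j$ on $[0,1]$. The unit disc lies in the $6$-ellipse of $[0,1]$, so each coefficient has modulus at most $\tau(6\|y\|/\tau)^j$.

The sum of all these coefficients is $P_j(y)$. The sum of those up to order $d$ is the contribution of $P_j$ to $I(y)$. Hence
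$$|I(y)-F(y)|\le\tau\sum_{j>d}j\,(6\|y\|/\tau)^j,$$
and so
$$I(lhr)=\sum_{j\le d}(lh)^jP_j(r)+O(h^{d+1}),$$
with a constant depending only on $d$, $R$ and $\tau$. Solving this Vandermonde system recovers each $P_j(r)$, $j\le d$, to within $O(h)$.

Finally, round $r$ in advance to multiples of $R/L$, which changes $F(r)$ by at most $R/L$. We can choose $h$ and $L$, independently of $k$, so that the extra errors total at most $\eta$. All the tasks $y_T$ then belong to one library of size at most $(1+dLk)^d$. ∎

### 5.2 Temperature and Library Size

To compare backups, define the *sensitivity*
$$\lambda(\Phi)=\sup\frac{z^\top\nabla^2\phi(q)\,z}{\operatorname{Var}_{a\sim\nabla\phi(q)}(z_a)}.$$
The supremum is over $\phi\in\Phi$, points $q$ near which $\phi$ is $C^2$, and real $z$ of positive variance. With two actions, it is the steepest slope of the policy's log-odds as a function of the gap between the $Q$-values. For $\Phi_\tau$ the ratio always equals $1/\tau$.

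Over a long horizon, a backup can imitate entropy regularisation at any positive value of this ratio.

**Lemma 6.** *If the ratio above equals $\lambda>0$ for some $\phi$, $q$ and $z$, then for every $m$ the function*
$$L_\lambda(r)=\frac1\lambda\log\Big(\frac1m\sum_{j=1}^me^{\lambda r_j}\Big)$$
*is a uniform limit on $[0,R]^m$ of members of $\mathcal V_m$.*

*Proof.* Since $\nabla^2\phi(q)\mathbf 1=0$, we may assume that $z$ has mean $0$ and variance $1$ under the probability vector $\nabla\phi(q)$. Let $p$ be a smooth map from $\mathbb R$ to the distributions on $[m]$, with compactly supported derivative.

Consider a walk that starts at $x=0$ and uses the backup $\phi$. Action $a$ pays $q_a-\phi(q)$ and moves the agent by $z_a/\sqrt n$. After $n$ steps the agent enters goal $j$ with probability $p_j(x)$. For a standard normal $Z$, let
$$v(x,t)=\lambda^{-1}\log\mathbb E\exp\big(\lambda\langle p(x+\sqrt t\,Z),r\rangle\big).$$
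The function $e^{\lambda v}$ solves the heat equation, so $v_t=\frac12(v_{xx}+\lambda v_x^2)$. Each derivative of $v$ is bounded uniformly over $x$, $t\in[0,1]$ and $r\in[0,R]^m$. Taylor's theorem gives, uniformly,
$$\phi\Big(q+\big(v(x+z_a/\sqrt n,\,t)\big)_a\Big)-\phi(q)=v+\frac{v_{xx}+\lambda v_x^2}{2n}+o(1/n)=v(x,t+1/n)+o(1/n).$$
By (1), the errors from the $n$ steps at most add, as in the usual analysis of monotone schemes (Barles and Souganidis, 1991). The value of the start state therefore converges uniformly to $v(0,1)$.

Now partition $\mathbb R$ into $m$ intervals of equal Gaussian measure, and let $p$ approach their indicator vector. Then $v(0,1)\to L_\lambda(r)$ uniformly. ∎

**Theorem 3.** *Let $\Phi$ be any family of backups.*

*(i) If $\lambda(\Phi)=1/\tau\in(0,\infty)$ and $N_k=o(k^{d+1})$, then*
$$\liminf_k\operatorname{err}(k,N_k)\ge\frac{\varepsilon_d}{d+1}.$$

*(ii) If $\lambda(\Phi)=\infty$ or $\max\in\Phi$, then for every $\varepsilon<R/2$ there is $c>0$ such that $\operatorname{err}(k,e^{ck})>\varepsilon$ for all large $k$.*

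The threshold in (ii) is best possible, since $Q_\emptyset+R/2$ is always within $R/2$ of $Q_G$.

*Proof.* (i) Lemma 5 passes to uniform limits. By Lemma 6 and continuity in $\lambda$, it therefore applies to $L_{1/\tau}$. Restrict an approximant to the vertices and symmetrise it. This gives a degree-$d$ approximant to $\tau\log y$ at $m+1$ equally spaced points of $[1,e^{R/\tau}]$. Letting $m\to\infty$, as in Lemma 5, yields

$$\liminf_k\operatorname{err}(k,N_k)\ge E_d^{\log}:=\min_{\deg p\le d}\ \max_{1\le y\le e^{R/\tau}}|\tau\log y-p(y)|. \tag{6}$$

Parametrise the interval by $y=|1-\sigma e^{ix}|^2/(1-\sigma)^2$, which is affine in $\cos x$. Then
$$\tau\log y=\text{const}-2\tau\sum_{j\ge1}\frac{\sigma^j}{j}\cos jx.$$
With $n=d+1$, consider the functional $g\mapsto\frac1{2n}\sum_{l=0}^{2n-1}(-1)^lg(\pi l/n)$, which has norm $1$. It sends $\cos jx$ to $1$ if $j$ is an odd multiple of $n$, and to $0$ otherwise. It therefore annihilates $p(y)$, and sends $\tau\log y$ to $-\varepsilon_d/n$.

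(ii) In both cases the maximum of any number of coordinates is a uniform limit of members of $\mathcal V$, because $L_\lambda\to\max$ as $\lambda\to\infty$. Choose $\gamma>0$ and $\varepsilon'$ with $\varepsilon<\varepsilon'<(1-\gamma)R/2$.

Arrange goals in $n=\lfloor k/\ell\rfloor$ rows of length $\ell=\lceil2/\gamma\rceil$. Form random goal sets by choosing one goal from each row. By Hoeffding's inequality, two such sets share more than $\gamma n$ goals with probability at most $e^{-n\gamma^2/2}$. Hence there are $M=\lfloor e^{n\gamma^2/4}\rfloor$ sets $G_1,\dots,G_M$ of size $n$ whose pairwise intersections have size at most $\gamma n$.

For nonempty $J\subseteq[M]$, consider the function $\max_{i\in J}\frac1n\sum_{g\in G_i}r_g$. On the task $G_j$ it equals $R$ if $j\in J$, and is at most $\gamma R$ otherwise. Choose $f_J\in\mathcal V_k$ that approximates it with error less than $(1-\gamma)R/2-\varepsilon'$.

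Suppose a library of $N$ tasks achieves error $\varepsilon'$. By Lemma 4, each vector $(f_J(R\mathbf 1_{G_j}))_J$ is within $\varepsilon'$ of $W$. Subtracting the constant $(1+\gamma)R/2$ gives $u_j\in W$ with $u_j(J)>0$ for $j\in J$, and $u_j(J)<0$ otherwise.

These vectors are linearly independent. Indeed, after a change of sign, any nontrivial combination $\sum_j\beta_ju_j$ has some $\beta_j>0$. It is then positive at $J=\{j:\beta_j>0\}$. Hence $N+1\ge M$. ∎

For entropy regularisation, Theorems 2 and 3 differ by only a factor of $d+1$ in an exponentially small error. This is enough to determine the *library exponent*
$$\alpha(\varepsilon)=\inf\{\alpha:\operatorname{err}(k,k^\alpha)\le\varepsilon\text{ for all large }k\}$$
in both the high-accuracy and the low-temperature limits.

**Corollary 1.** *For $\Phi_\tau$ with $\tau$ fixed and $\varepsilon\to0$,*
$$\alpha(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\coth(R/4\tau)},$$
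*and no family of sensitivity $1/\tau$ has an asymptotically smaller exponent. For $\Phi_\tau$ with $0<\varepsilon<R/2$ fixed and $\tau\to0$,*
$$\alpha(\varepsilon)=\exp\Big(\frac{R/2-\varepsilon+o(1)}{\tau}\Big).$$

*Proof.* Theorem 2 gives $\alpha\le d$ whenever $\varepsilon_d<\varepsilon$. Equation (6) gives $\alpha\ge d+1$ whenever $E_d^{\log}>\varepsilon$. The first claim follows from $E_d^{\log}\ge\varepsilon_d/(d+1)$ and $\varepsilon_d\sim2\tau\sigma^{d+1}$.

For the second claim, note that $\varepsilon_d<\varepsilon$ exactly when
$$d+1>\frac{\log\coth(\varepsilon/2\tau)}{\log\coth(R/4\tau)},$$
and the right-hand side is asymptotic to $e^{(R/2-\varepsilon)/\tau}$.

Conversely, let $d$ be least with $E_d^{\log}\le\varepsilon$, so that $\alpha\ge d$. Let $p$ attain the minimum in (6). For small $\tau$, the point $y_1=e^{1+2\varepsilon/\tau}$ lies in the interval, and $p(y_1)-p(1)\ge\tau$. Since $|p-R/2|\le R$, Markov's polynomial inequality gives $|p'|\le2Rd^2/(e^{R/\tau}-1)$. Hence $d^2\ge\tau(e^{R/\tau}-1)/(2Ry_1)$, which is the matching lower bound. ∎

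This quantifies the temperature trade-off under stochastic dynamics. The library is polynomial at every positive temperature, its exponent grows exponentially in $1/\tau$, and at zero temperature its size is exponential in $k$.

### 5.3 Composing Policies

For $\Phi_\tau$, take the weights of Lemma 3 and write (4) as $\widehat Q_G=\sum_T\beta_TQ_T$. The coefficients sum to $w_{d,0}=1$. The Boltzmann policy of $\widehat Q_G$ is therefore a product of the optimal library policies $\pi_T$:
$$\widehat\pi(a\mid s)\propto\prod_{T\subseteq G,\ |T|\le d}\pi_T(a\mid s)^{\beta_T}.$$
A uniform error in a $Q$-function usually incurs a loss at every step. Here the total loss stays small however long the episode is.

**Theorem 4.** *There are $C$ and $d_0$, depending only on $R/\tau$, such that the following holds for $d\ge d_0$. In any environment with episodes of bounded length, the entropy-regularised return of $\widehat\pi$ on $G$ is within $C\tau\theta^{2d}$ of optimal from every state. Here $\theta$ is the rate in Lemma 3 with $b=\tau$.*

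*Proof.* Rescale so that $\tau=1$, and let $C$ denote constants depending only on $R$. Put $\pi=\pi_G$ and $\xi=\widehat Q_G-Q_G$, and take $d$ large enough that $|\xi|\le1$. Variances and covariances below are over $a\sim\pi_s$. Since $\widehat\pi\propto\pi e^\xi$, we have $\widehat\pi\ge e^{-2}\pi$ and

$$\mathrm{KL}[\widehat\pi_s\|\pi_s]\le\operatorname{Var}(\widehat\pi/\pi)\le e^4\operatorname{Var}\xi. \tag{7}$$

For a fixed start state, define the semi-inner product
$$\langle f,g\rangle=\mathbb E^{\widehat\pi}\sum_t\operatorname{Cov}\big(f(s_t,\cdot),g(s_t,\cdot)\big),$$
where the sum runs until absorption. Let $J=\langle\xi,\xi\rangle$, which is finite. Telescoping the identity
$$\mathbb E_{a\sim\widehat\pi_s}Q_G(s,a)-\mathrm{KL}[\widehat\pi_s\|\bar\pi_s]=V_G(s)-\mathrm{KL}[\widehat\pi_s\|\pi_s]$$
and using (7) shows that the loss of $\widehat\pi$ is at most $e^4J$.

For $z\in U$, let $X(s,a)=e^{Q_z(s,a)-Q_G(s,a)}$ and $Y(s)=e^{V_z(s)-V_G(s)}$. By Lemma 1, both have modulus at most $e^{R+1}$ and real part at least $e^{-R-1}\cos1$. Equation (2) and Jensen's inequality give
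$$Y(s)=\mathbb E_{a\sim\pi_s}X(s,a),\qquad|X(s,a)|^2\le\int|Y|^2\,d\rho_{(s,a)}.$$
Expand $|X|^2$ about $Y(s)$, and apply Cauchy–Schwarz to the cross term. With (7), this gives
$$\begin{aligned}\mathbb E_{a\sim\widehat\pi_s}|X|^2-|Y(s)|^2&\ge e^{-2}\operatorname{Var}X-2e^{R+1}\sqrt{\operatorname{Var}(\widehat\pi/\pi)\operatorname{Var}X}\\&\ge\tfrac12e^{-2}\operatorname{Var}X-C\operatorname{Var}\xi.\end{aligned}$$
Telescoping $|Y|^2$ along an episode now yields $\langle X,X\rangle\le C(1+J)$. The logarithm is Lipschitz on the half-plane containing the values of $X$, so $Q_z-Q_G$ satisfies a bound of the same form.

The function $F(z)=\langle Q_z-Q_G,\xi\rangle$ is therefore holomorphic on $U$ and bounded by $C\sqrt{J(1+J)}$. Its value at $R\mathbf 1_G$ is $0$, while its estimate from Lemma 3 is $\langle\widehat Q_G-Q_G,\xi\rangle=J$. Hence
$$J\le C\theta^d\sqrt{J(1+J)}.$$
Once $C^2\theta^{2d}\le1/2$, this gives $J\le2C^2\theta^{2d}$. ∎

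### 5.4 Other Backups

The following test for Definition 2 involves only the policy.

**Lemma 7.** *Suppose there are $\delta,L>0$ such that every $\phi\in\Phi$ extends holomorphically to $\mathbb T_\delta$, and $|\partial_a\phi(q+z)|\le L\,\partial_a\phi(q)$ for all actions $a$, real $q$ and $\|z\|<\delta$. Then $\Phi$ blends.*

*Proof.* Let $\pi=\nabla\phi(q)$. Within distance $\delta/2$ of $q$, Cauchy's estimate gives
$$|\partial_a\partial_{a'}\phi|\le(2L/\delta)\min(\pi_a,\pi_{a'})\le(2L/\delta)\sqrt{\pi_a\pi_{a'}}.$$
For $\|z\|<\delta/4$, put $m=\sum_a\pi_az_a$ and expand $\phi$ in the direction $z-m\mathbf 1$. With $K=L|\mathcal A|/\delta$, we obtain
$$|\phi(q+z)-\phi(q)|\le|m|+K\sum_a\pi_a|z_a-m|^2\le|m|+K\big(\|z\|^2-|m|^2\big).$$
This is at most $\|z\|$ when $2K\|z\|\le1$, so Theorem 1 applies. ∎

**The log-barrier and Tsallis entropies of index in $(0,1)$ blend.** Their policies have the form $\pi_a=(\kappa/(\mu-q_a))^p$, where $\kappa>0$ and $p\ge1$ are fixed and $\mu$ normalises the sum. Put $x_a=1/(\mu-q_a)\le1/\kappa$. Perturbing $q$ by $z$ shifts $\mu$ by a root $\nu$ of
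$$\sum_a\pi_a\big(1+x_a(\nu-z_a)\big)^{-p}-1.$$
For $\|z\|<\delta$ and $|\nu|=2\delta$, the linear term has modulus at least $p\delta\sum_a\pi_ax_a$. The remainder is $O(\delta^2\sum_a\pi_ax_a)$, uniformly in $q$.

For a small fixed $\delta\le\kappa/6$, Rouché's theorem therefore gives a unique root with $|\nu|<2\delta$. This root is holomorphic in $z$, and real when $z$ is real. The continued policy satisfies $|\pi_a(q+z)|\le2^p\pi_a(q)$. Integrating it extends $\phi$, and Lemma 7 applies.

**Standard RL and the $\epsilon$-greedy backup do not blend.** For $\epsilon<1$, the map $(1-\epsilon)\max+\epsilon\operatorname{mean}$ is not differentiable, so condition (ii) of Theorem 1 fails. For standard RL, Theorem 3 gives an exponential lower bound. This strengthens the obstruction of Terrés-Caballero and van Hoof (2026) to two actions, constant error and arbitrary rules.

**Sparsemax and Gaussian perturbation require exponential libraries.** It suffices to consider two actions, since the values of any others can be sent to $-\infty$. If $\pi(x)$ is the probability of one action at value gap $x$, the sensitivity is the supremum of $\pi'/(\pi(1-\pi))$.

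For sparsemax (Lee et al., 2018), $\pi$ reaches zero with constant slope, so the sensitivity is infinite. For $\phi(q)=\mathbb E\max_a(q_a+Z_a)-\mathbb E\max_aZ_a$ with independent standard normal $Z_a$, the function $\pi$ is a normal distribution function. The ratio then grows linearly in the tails. Theorem 3(ii) applies in both cases.

The Gaussian backup is an entire function and gives every action positive probability, so these two properties are not enough for composition. Replacing its Gaussian noise by Gumbel noise gives the soft backup, which blends.

## 6 Conclusion

We proved that a family of Bellman backups blends under arbitrary dynamics exactly when it is a complex non-expansion. For such agents, tasks with a bounded number of goals determine every goal set to any fixed accuracy, through a formula that does not depend on the environment. Entropy regularisation has the asymptotically smallest library exponent among backups of its sensitivity, and its composed policies are near-optimal at every horizon.

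Three limitations remain. Definition 1 asks for geometric convergence, and we have not classified backups that might admit polynomial libraries at slower rates. Our rules use signed weights of total size $O(k^d)$, so library values must be learned to inverse-polynomial precision. Finally, the lower bounds concern libraries fixed in advance, and it is open how much a lifelong learner gains by choosing its tasks adaptively.
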